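# OPTIMAL RATES FOR BALL SELECTIONS IN MULTIVALUED VARIATIONAL INEQUALITY PROBLEMS WITH A MINTY SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection methods for a Hausdorff $L$-Lipschitz mapping $F$ often pass from $u\in F(x)$ to some $v\in F(y)$ with $\|v-u\|\le\overline L\|x-y\|$, where $\overline L$ overestimates $L$. We determine the cost of this overestimate in infinite-dimensional Hilbert space, assuming that a Minty solution lies within distance $R$ of the starting point. After $N\ge(\overline L/L)^2$ selections, the best possible residual is of order $\sqrt{L\overline L}\,R/\sqrt N$ if $F$ has convex values, and of order $\overline LR/\sqrt N$ in general. More generally, if the selections obey a modulus $\omega(t)\ge Lt$, $h=R/\sqrt N$ and $\omega(h)\le LR$, the two orders are $\sqrt{Lh\,\omega(h)}$ and $\omega(h)$. The lower bounds hold for all randomized algorithms that see $F$ only through such selections. One algorithm, which does not know $L$, attains both. For pseudomonotone $F$, a normalized method reaches the order $Lh$ with no restriction on the selections.

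*Key words and phrases.* Multivalued variational inequality, equilibrium problem, Minty solution, Tseng's method, oracle complexity.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathrm H$, and let $F:C\to2^{\mathrm H}$ have nonempty values. We consider the problem

$$(MVIP)\qquad\text{Find } p\in C \text{ and } u\in F(p)\text{ such that }\langle u,y-p\rangle\ge0\quad\forall y\in C.$$

It contains the equilibrium problem for a bifunction $f$ with $f(x,x)=0$ and $f(x,\cdot)$ convex and continuous on $\mathrm H$. In that case $F(x)=\partial_2f(x,x)$, so the values are convex. With $\rho$ denoting the Hausdorff distance, we say that $F$

- (C₁) is *$L$-Lipschitz* if $\rho(F(x),F(y))\le L\|x-y\|$ for all $x,y\in C$;
- (C₂) has the *Minty solution* $p\in C$ if $\langle v,y-p\rangle\ge0$ for all $y\in C$, $v\in F(y)$;
- (C₃) is *pseudomonotone* if $\langle v,x-y\rangle\ge0$ implies $\langle u,x-y\rangle\ge0$ for all $x,y\in C$, $u\in F(x)$, $v\in F(y)$.

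Under (C₃), every solution is a Minty solution.

Khoa and Thang [8] extended Tseng's method [15] to mappings satisfying (C₁) and (C₃); see also [2]. Given $u\in F(x)$ and a new point $y$, their algorithms take any

$$v\in F(y)\cap B\big(u,\overline L\|x-y\|\big),\tag{1}$$

where $\overline L>L$ is arbitrary. They obtain strong convergence, without a rate. Their basic estimate [8, Lemma 3.4] uses pseudomonotonicity only through (C₂), and their multivalued algorithm does not require convex values.

For single-valued $L$-Lipschitz mappings with a Minty solution at distance $R$, the extragradient method reaches a residual $O(LR/\sqrt N)$ in $N$ steps [7]. With rule (1), the same reasoning gives $O(\overline LR/\sqrt N)$. This raises the question of how much of the loss from $L$ to $\overline L$ can be avoided.

The first aim of this paper is to answer that question under (C₁) and (C₂). We allow the radius in (1) to be $\omega(\|x-y\|)$ for a general modulus $\omega(t)\ge Lt$. Put $h=R/\sqrt N$ and suppose $\omega(h)\le LR$. In infinite dimension, the optimal residual after $N$ selections is as follows, up to absolute constants.

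| Values of $F$ | General modulus | Rule (1) |
|---|---|---|
| not necessarily convex | $\omega(h)$ | $\overline LR/\sqrt N$ |
| convex | $\sqrt{Lh\cdot\omega(h)}$ | $\sqrt{L\overline L}\,R/\sqrt N$ |

Thus the usual bound cannot be improved in general. With convex values, the optimal rate is the geometric mean of the modulus of $F$ and the modulus of the selections. The lower bounds apply to all randomized algorithms in this model. The upper bounds are attained by one algorithm that does not know $L$ and uses one projection per selection. Our second aim is to show that under (C₃) the ball in (1) can be dropped.

We know of no earlier bound that separates the two moduli. Under the Minty condition, ellipsoid methods with dimension-dependent complexity are available for single-valued mappings [1] and for inclusions with a resolvent oracle [14]. Approximate projections onto the values of a set-valued contraction are studied in [16].

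Our inner loop combines dual extrapolation [11], Popov's reuse of the last value [13] and Tseng's correction, with backtracking as in [12]. Averaging nearby values and restarting after a large displacement are ideas from nonconvex minimization [6, 10]. The closest lower bound we know is Kornowski's for Goldstein stationarity [9], which concerns minimization rather than selections of a Lipschitz mapping. We hide our example by the random rotation technique, as in [5].

Section 2 fixes the model. Section 3 presents the algorithm, and Section 4 proves the lower bounds. Section 5 treats rule (1), least-norm selections and pseudomonotone mappings.

## 2. Preliminaries

We write $P_C$ for the metric projection, $N_C$ for the normal cone, and $t_+=\max\{t,0\}$.

**Definition.** A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(t)/t$ is nonincreasing on $(0,\infty)$. An *$\omega$-selector* of $F$ is an oracle that answers a query $y\in C$ with some $v\in F(y)$. The query may name an earlier query $x$ and its answer $u$ as a *reference*. In that case the answer must satisfy $\|v-u\|\le\omega(\|x-y\|)$.

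Rule (1) is the case $\omega(t)=\overline Lt$. Every modulus satisfies

$$\omega(h)\min\{1,t/h\}\le\omega(t)\le\omega(h)\max\{1,t/h\}\qquad(t\ge0,\ h>0).\tag{2}$$

An *algorithm* knows $C$ and sees $F$ only through the selector. Its queries and its output are measurable functions of a random seed and of the earlier answers, defined for all sequences of answers.

We measure accuracy by the natural residual

$$r(x)=\inf_{v\in F(x)}L\,\|x-P_C(x-v/L)\|,\qquad x\in C.$$

If $C=\mathrm H$, then $r(x)=\operatorname{dist}(0,F(x))$. In general $r(x)\le\operatorname{dist}(0,F(x)+N_C(x))$.

The following facts are standard.

**Lemma 2.1.** *The mappings $P_C$ and $I-P_C$ are nonexpansive. For $x,v\in\mathrm H$ and $s,t>0$,*

$$\|x-P_C(x-sv)\|\le\max\{1,s/t\}\,\|x-P_C(x-tv)\|.$$

*Proof.* The first assertion follows from firm nonexpansiveness of $P_C$. Let $a=x-P_C(x-sv)$ and $b=x-P_C(x-tv)$. Monotonicity of $N_C$ gives $\langle a/s-b/t,\,b-a\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|a\|/s-\|b\|/t)(\|b\|-\|a\|)\ge0$, which implies the claim. □

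## 3. An algorithm that does not know the Lipschitz constant

In this section we make the following assumptions.

- $\mathcal A_1$. $F$ is $L$-Lipschitz and has a Minty solution $p$ with $\|x^0-p\|\le R$.
- $\mathcal A_2$. The oracle is an $\omega$-selector, where $\omega(t)\ge Lt$ for all $t$.

**Algorithm 3.1.** Take $x^0\in\mathrm H$, an integer $N\ge1$, $h=R/\sqrt N$ and $\lambda^0>0$. Set $x:=x^0$ and $\lambda:=\lambda^0$.

**Step 1.** (Start a run.) Set $y_0=z_0=P_C(x)$, $V_0=0$ and $n:=1$. Request $v_0\in F(y_0)$.

**Step 2.** Compute
$$y_n=P_C(x-V_{n-1}-\lambda v_{n-1}),$$
and request $v_n\in F(y_n)$ with reference $(y_{n-1},v_{n-1})$. If
$$\lambda\|v_n-v_{n-1}\|>\tfrac14\max\{h,\|y_n-y_{n-1}\|\},$$
halve $\lambda$ and repeat Step 2.

**Step 3.** Set $\lambda_n=\lambda$, $V_n=V_{n-1}+\lambda_nv_n$ and $z_n=y_n+\lambda_n(v_{n-1}-v_n)$. If $\|z_n-x\|>h\sqrt n$, set $x:=(x+z_n)/2$ and go to Step 1.

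**Step 4.** If $n=N$, return $y_0$. Otherwise set $n:=n+1$ and go to Step 2.

**Remark 3.2.** (i) By (2), no halving occurs once $\lambda\le h/(4\omega(h))$. Suppose that $\lambda^0\ge h/(8\omega(h))$. Then $\lambda\ge h/(8\omega(h))$ throughout, and there are at most $\log_2(8\lambda^0\omega(h)/h)$ halvings in total.

(ii) Put $\varepsilon_n=\|z_n-y_n\|$. Then $\varepsilon_0=0$, and Step 2 ensures that

$$\varepsilon_n\le\tfrac14\max\{h,\|y_n-y_{n-1}\|\}\qquad(n\ge1).\tag{3}$$

We first show that each restart makes progress proportional to the length of the run it ends.

**Lemma 3.3.** *In every run, $\|z_n-p\|^2\le\|x-p\|^2+nh^2/8$. A restart at step $n$ decreases $\|x-p\|^2$ by at least $3nh^2/16$.*

*Proof.* Put $w_n=x-V_n-z_n$. The definition of $y_n$ gives $w_n\in N_C(y_n)$ for all $n\ge0$. Hence

$$D_n:=\|z_n-p\|^2+2\langle w_n,y_n-p\rangle\ge\|z_n-p\|^2.$$

Also $D_0=\|x-p\|^2-\|x-y_0\|^2$.

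We have $z_{n-1}-z_n=\lambda_nv_n+w_n-w_{n-1}$ and

$$\|z_{n-1}-p\|^2-\|z_n-p\|^2=\|z_{n-1}-y_n\|^2-\varepsilon_n^2+2\langle z_{n-1}-z_n,y_n-p\rangle.$$

Here $\langle v_n,y_n-p\rangle\ge0$ by (C₂). Moreover $\langle w_{n-1},y_n-p\rangle\le\langle w_{n-1},y_{n-1}-p\rangle$, because $y_n\in C$. Therefore

$$D_n\le D_{n-1}-\|z_{n-1}-y_n\|^2+\varepsilon_n^2\le D_{n-1}-\tfrac12\|y_n-y_{n-1}\|^2+\varepsilon_{n-1}^2+\varepsilon_n^2.$$

Summing and using (3), we obtain

$$D_n\le D_0+\sum_{i=1}^n\Big(2\varepsilon_i^2-\tfrac12\|y_i-y_{i-1}\|^2\Big)\le\|x-p\|^2+\frac{nh^2}8.$$

At a restart, it follows that

$$\Big\|\frac{x+z_n}2-p\Big\|^2=\frac{\|x-p\|^2+\|z_n-p\|^2}2-\frac{\|z_n-x\|^2}4\le\|x-p\|^2-\frac{3nh^2}{16}.\qquad\square$$

A run that is never restarted controls the residual at every scale $h\sqrt n$. This is why $L$ need not be known.

**Lemma 3.4.** *Suppose that a run returns $y_0$. Let $1\le n\le N$, $\delta=h\sqrt n$ and $\Lambda=\lambda_1+\dots+\lambda_n$. If $n=1$ or $F(y_0)$ is convex, then*

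$$r(y_0)\le5\delta\max\{L,1/\Lambda\}+4L\delta.$$

*Proof.* Let $\Delta=\max_{0\le i\le n}\|y_i-x\|$. Since $y_0=P_C(x)$, the maximum is attained at some $i\ge1$. By (3) and the test in Step 3,

$$\Delta\le\delta+\max\{h/4,\Delta/2\}.$$

Hence $\Delta\le2\delta$ and $\varepsilon_n\le\delta$.

Since $y_n=P_C(x-V_n+y_n-z_n)$, we get $\|x-P_C(x-V_n)\|\le3\delta$. Nonexpansiveness of $I-P_C$ then gives $\|y_0-P_C(y_0-V_n)\|\le5\delta$. For $\bar v=V_n/\Lambda$, Lemma 2.1 yields

$$L\|y_0-P_C(y_0-\bar v/L)\|\le5\delta\max\{L,1/\Lambda\}.$$

Each of $v_1,\dots,v_n$ is within distance $4L\delta$ of $F(y_0)$, by (C₁). If $n=1$ or $F(y_0)$ is convex, the same holds for their weighted mean $\bar v$. The left side above is a $1$-Lipschitz function of $\bar v$, and the claim follows. □

**Theorem 3.5.** *Assume $\mathcal A_1$, $\mathcal A_2$ and $\lambda^0\ge h/(8\omega(h))$. Algorithm 3.1 stops after at most $13N+\log_2(8\lambda^0\omega(h)/h)$ oracle calls, and its output $\hat x$ satisfies*

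$$r(\hat x)\le44\,\omega(h).$$

*If $F$ has convex values and $\omega(h)\le NLh$, then also*

$$r(\hat x)\le63\sqrt{Lh\,\omega(h)}.$$

*Proof.* By Lemma 3.3, the lengths of the restarted runs sum to at most $16R^2/(3h^2)=16N/3$. Apart from halvings, a run of length $n$ uses $n+1\le2n$ calls. Including the final run, the total is at most $32N/3+2N<13N$. Remark 3.2 bounds the number of halvings and gives $\Lambda\ge nh/(8\omega(h))$.

Lemma 3.4 with $n=1$ gives $r(\hat x)\le40\omega(h)+4Lh\le44\omega(h)$.

For convex values, take $n=\lceil\omega(h)/(Lh)\rceil\le N$. Then $1/\Lambda\le8L$ and $n\le2\omega(h)/(Lh)$. Thus $r(\hat x)\le44Lh\sqrt n\le63\sqrt{Lh\,\omega(h)}$. □

## 4. Lower bounds

In this section $C=\mathrm H$ and $x^0=0$. We construct a mapping whose values share a component that moves slowly through $K$ blocks of coordinates. A selection that varies $T$ times faster discloses each block one coordinate at a time.

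Fix integers $1\le T\le K$ and put $\xi=T^{-1/2}$. Take an orthonormal family consisting of $e_0$ and $e_{ji}$, $1\le j\le K$, $1\le i\le T$. For an index $\nu$ of the family, write $x_\nu=\langle x,e_\nu\rangle$. Set

$$\bar e_j=\xi\sum_{i=1}^Te_{ji},\qquad p=3\sqrt K\,e_0+4\sum_{j=1}^K\bar e_j,$$

so that $\|p\|=5\sqrt K$ and $p_{ji}=4\xi$. For $1\le j\le K$, define

$$s_0(x)=\min\{1,(\|x\|-10\sqrt K)_+\},\qquad s_j(x)=\min\Big\{1,\Big(\sum_i(3\xi-x_{ji})_+^2\Big)^{1/2}\Big\},$$

$$S_{j-1}=(s_0^2+\dots+s_{j-1}^2)^{1/2},\qquad a_j=s_j\,(1-S_{j-1})_+.$$

**Lemma 4.1.** *The mapping $a=(a_1,\dots,a_K)$ is $5$-Lipschitz, and $\|a\|^2\le2$. If $s_0(x)\le1/60$ and $s_j(x)=1$ for some $j\ge1$, then $\|a(x)\|\ge1/5$.*

*Proof.* Put $\eta_j=(1-S_{j-1})_+$. The sum of $s_j^2$ over the indices with $\eta_j>0$ is at most $2$. This bounds $\|a\|^2$.

Let primes denote values at a second point $x'$, and let $s=(s_0,\dots,s_K)$. Then $|\eta_j-\eta_j'|\le\|s-s'\|\le\sqrt2\|x-x'\|$, and

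$$a_j-a_j'=(s_j-s_j')\min\{\eta_j,\eta_j'\}+s_j(\eta_j-\eta_j')_+-s_j'(\eta_j'-\eta_j)_+.$$

The last two terms define vectors with disjoint supports, each of norm at most $\sqrt2\|s-s'\|$. Hence $\|a-a'\|\le3\|s-s'\|\le5\|x-x'\|$.

For the last assertion, let $J\ge1$ be the first index with $s_0^2+\dots+s_J^2\ge1/4$. Then $a_j\ge s_j/2$ for $1\le j\le J$. Thus $\|a\|^2\ge\frac14(\frac14-\frac1{3600})>\frac1{25}$. □

Next, introduce the closed set

$$\Omega=\{x:s_0(x)=1\}\cup\Big\{x:\langle x,e_0\rangle\le1,\ \max_{j\ge1}s_j(x)=1\Big\}$$

and the mappings

$$b(x)=s_0(x)\frac{x}{\|x\|},\qquad c(x)=\frac{x-p}{\max\{2\sqrt K,\|x-p\|\}},\qquad\gamma(x)=\min\{1,\operatorname{dist}(x,\Omega)\},$$

with $b(0)=0$. The mapping $b$ is a difference of two projections onto balls, so it is $2$-Lipschitz. The mapping $c$ is $1/(2\sqrt K)$-Lipschitz. If $s_0(x)>0$, then $\|x\|\ge2\|p\|$. Consequently

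$$\langle b(x),c(x)\rangle\ge s_0(x)/3\qquad\forall x\in\mathrm H.\tag{4}$$

For $q\in\mathrm H$ and $\|c\|\le1$, put

$$\Psi(q,c)=\|c\|^2q+(-\langle q,c\rangle)_+\,c.$$

This is $\|c\|^2$ times the projection of $q$ onto $\{v:\langle v,c\rangle\ge0\}$. Hence $\langle\Psi(q,c),c\rangle\ge0$, $\|\Psi(q,c)\|\le\|q\|$, and $\Psi$ is $1$-Lipschitz in $q$. The formula shows that it is $4\|q\|$-Lipschitz in $c$.

Finally, let

$$W=\{w\in\operatorname{span}\{e_{ji}\}:\ w\perp\bar e_j\ \forall j,\ \|w\|^2\le2T\},$$

$$\Phi_w(x)=b(x)+\gamma(x)c(x)+\Psi\Big(w-\sum_ja_j(x)\bar e_j,\ c(x)\Big),$$

$$G(x)=\overline{\operatorname{conv}}\{\Phi_w(x):w\in W\}.$$

**Lemma 4.2.** *The mapping $G$ is $13$-Lipschitz, and its values lie in $B(0,4\sqrt T)$. The point $p$ is a Minty solution and is the only zero of $G$. For $x\in\Omega$, we have $\|c(x)\|=1$ and $\operatorname{dist}(0,G(x))\ge1/180$.*

*Proof.* The first argument of $\Psi$ has norm at most $2\sqrt T$. Thus $\|\Phi_w\|\le2+2\sqrt T\le4\sqrt T$. Each $\Phi_w$ has Lipschitz constant at most

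$$2+\tfrac32+5+4\sqrt{T/K}\le13.$$

Taking closed convex hulls preserves both bounds. By (4), every $v\in G(x)$ satisfies

$$\langle v,c(x)\rangle\ge s_0(x)/3+\gamma(x)\|c(x)\|^2.\tag{5}$$

So $p$ is a Minty solution, and $G$ has no zero outside $\Omega\cup\{p\}$. Clearly $G(p)=\{0\}$.

Let $x\in\Omega$. Either $\|x\|\ge10\sqrt K$ or $\langle p-x,e_0\rangle\ge2\sqrt K$. In both cases $\|c(x)\|=1$. If $s_0(x)\ge1/60$, the required bound follows from (5).

Otherwise $\|x-p\|\le16\sqrt K$, so $|\langle c(x),e_0\rangle|\ge1/8$. Lemma 4.1 also gives $\|a(x)\|\ge1/5$. Any convex combination of the vectors $\Phi_w(x)$ has the form $b(x)+v'$, where

$$v'=w-\sum_ja_j(x)\bar e_j+t\,c(x),\qquad w\in W,\ t\ge0.$$

The $e_0$-coordinate gives $\|v'\|\ge t/8$. Since $w\perp\bar e_j$, we also have $\|v'\|\ge1/5-t$. Hence $\|v'\|\ge1/45$, and $\|b(x)+v'\|\ge1/45-1/60=1/180$. □

We now define the selection. With an empty maximum equal to zero, put

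$$t_{ji}=\min\{1,(4\xi-x_{ji})_+/\xi\},\qquad\pi_{ji}=\max_{l\le i}t_{jl}-\max_{l<i}t_{jl},$$

$$q(x)=-\sqrt T\sum_{j,i}a_j\pi_{ji}e_{ji},\qquad g(x)=b(x)+\gamma(x)c(x)+\Psi(q(x),c(x)).$$

**Lemma 4.3.** *For all $x,y\in\mathrm H$, we have $g(x)\in G(x)$ and*

$$\|g(x)-g(y)\|\le\min\{15T\|x-y\|,\ 8\sqrt T\}.$$

*On $\Omega$, $g=b+q$.*

*Proof.* The numbers $\pi_{ji}$ are nonnegative, and $\sum_i\pi_{ji}\le1$. Hence $\|q\|^2\le2T$. If $a_j>0$, then some $x_{ji}<3\xi$, so $\sum_i\pi_{ji}=1$. Thus $\langle q,\bar e_j\rangle=-a_j$ for every $j$. It follows that $w=q+\sum_ja_j\bar e_j$ belongs to $W$ and that $g(x)=\Phi_w(x)$.

The map $(t_{ji})_i\mapsto(\pi_{ji})_i$ is continuous and piecewise linear. On each piece, its components that are not identically zero have the form $t_{ji_1},\ t_{ji_2}-t_{ji_1},\dots$ with $i_1<i_2<\cdots$. So this map is $2$-Lipschitz in the Euclidean norm, and $x\mapsto(\pi_{ji})_{j,i}$ is $2\sqrt T$-Lipschitz.

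Since $a_j\le1$ and $\sum_i\pi_{ji}^2\le1$, the mapping $q$ has Lipschitz constant at most $\sqrt T(5+2\sqrt T)\le7T$. Therefore $g$ has constant at most $2+\frac32+7T+4\le15T$. The bound $8\sqrt T$ follows from Lemma 4.2.

Finally, $\pi_{ji}>0$ implies $x_{ji}<p_{ji}$, so $\langle q(x),x-p\rangle\ge0$. On $\Omega$ we have $\gamma=0$ and $\|c\|=1$, which gives $g=b+q$. □

**Lemma 4.4.** *Let $N<K\lceil T/2\rceil$ and $\dim\mathrm H\ge c_1KT\log(2KT)$, where $c_1$ is a sufficiently large absolute constant. Consider an algorithm making at most $N$ queries, all answered by $g$. The orthonormal family can be chosen so that, with probability at least $3/4$, all its queries and its output lie in $\Omega$.*

*Proof.* Put $m=\lceil T/2\rceil$. For $k=(j-1)m+i$ with $1\le j\le K$ and $0\le i<m$, let

$$I_k=\{(j',l):j'<j,\ 1\le l\le T\}\cup\{(j,l):1\le l\le i\}.$$

Let $I_{Km}$ contain all pairs. These sets increase with $k$, and none contains the index $0$. Call $x$ *$k$-good* if either $s_0(x)=1$, or $x_\nu\le\xi$ for all $\nu\notin I_k$.

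In the second case, at least $T/2$ coordinates of block $j$ are at most $\xi$. Hence $s_j(x)=1$, $x\in\Omega$, and $a_{j'}(x)=0$ for $j'>j$. Moreover $t_{j,i+1}=1$, so $\pi_{jl}=0$ for $l>i+1$. In the first case, $x\in\Omega$ and $a(x)=0$.

Define $g_k(x)$ by the formula for $b(x)+q(x)$, with $x_\nu$ replaced by $0$ for $\nu\notin I_k$ in the definitions of $s_1,\dots,s_K$ and of the numbers $t_{ji}$. The preceding observations show two things:

- for every $x$, the vector $g_k(x)$ depends only on $x$ and $(e_\nu)_{\nu\in I_{k+1}}$;
- if $x$ is $k$-good, then $x\in\Omega$ and $g_k(x)=g(x)$.

Choose the family uniformly at random in a fixed subspace of dimension $d$. We may assume that the algorithm makes exactly $N$ queries $x^{(0)},\dots,x^{(N-1)}$ and outputs $x^{(N)}$. Run it with the answers $g_k(x^{(k)})$. By induction, $x^{(k)}$ depends only on the seed and on $(e_\nu)_{\nu\in I_k}$. Conditionally on these, each remaining $e_\nu$ is uniform on the unit sphere of a subspace of dimension at least $d-KT$.

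On the unit sphere of $\mathbb R^{d'}$, a cap $\{e:\langle e,u\rangle\ge t\}$ with $\|u\|=1$ and $t\ge0$ has normalized measure at most $\exp(-d't^2/2)$ [4, Lemma 2.2]. If $s_0(x^{(k)})<1$, then $\|x^{(k)}\|\le11\sqrt K$. So the probability that some $x^{(k)}$ is not $k$-good is at most

$$KT(KT+1)\exp\Big(-\frac{d-KT}{242KT}\Big).$$

This is at most $1/4$ for $d=\lceil c_1KT\log(2KT)\rceil$.

When every $x^{(k)}$ is $k$-good, the run coincides with the run answered by $g$ and stays in $\Omega$. Averaging over the family gives a fixed family with the required property. □

We can now prove that both estimates of Theorem 3.5 are optimal.

**Theorem 4.5.** *Let $L,R>0$, $N\ge1$ and $h=R/\sqrt N$. Let $\omega$ be a modulus with $\omega(t)\ge Lt$ for all $t$ and $\omega(h)\le LR$. Suppose that $C=\mathrm H$, $x^0=0$, and $\dim\mathrm H$ is infinite or at least $c_2N\log(2N)$, where $c_2$ is an absolute constant. Let $\hat x$ be the output of an algorithm making at most $N$ calls. The algorithm may know $L$, $R$ and $\omega$.*

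(i) *There are a mapping $F$ satisfying $\mathcal A_1$, with bounded closed convex values, and an $\omega$-selector such that, with probability at least $3/4$,*
$$r(\hat x)\ge2\cdot10^{-5}\sqrt{Lh\,\omega(h)}.$$

(ii) *There are a mapping $F$ satisfying $\mathcal A_1$, with bounded closed values, and an $\omega$-selector such that, with probability at least $3/4$,*
$$r(\hat x)\ge2\cdot10^{-5}\,\omega(h).$$

*In both cases the Minty solution is the only solution of $(MVIP)$.*

*Proof.* Put $\tau=\omega(h)/(Lh)\in[1,\sqrt N]$. Take $T=\lceil\tau\rceil$ in case (i), and $T=1$ in case (ii). Set

$$K=\lceil4N/T\rceil,\qquad\alpha=\frac R{5\sqrt K},\qquad\beta=\frac{\omega(h)}{195\sqrt T}.$$

Since $T\le2\sqrt N$, we have $T\le K$ and $4N\le KT\le6N$. Hence Lemma 4.4 applies, and $\alpha\ge h\sqrt T/13$. Also $\|\alpha p\|=R$.

Let $\tilde g(x)=\beta g(x/\alpha)$. By Lemma 4.3 and (2),

$$\|\tilde g(x)-\tilde g(y)\|\le195\beta\sqrt T\min\{1,\|x-y\|/h\}\le\omega(\|x-y\|).\tag{6}$$

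Apply Lemma 4.4 to the correspondingly rescaled algorithm. For a suitable family, the run answered by $\tilde g$ stays in $\alpha\Omega$ with probability at least $3/4$.

(i) Let $F(x)=\beta G(x/\alpha)$. Its Lipschitz constant is at most

$$\frac{13\beta}\alpha\le\frac{169\,\omega(h)}{195\,hT}\le L.$$

By (6), answering with $\tilde g$ defines an $\omega$-selector. On $\alpha\Omega$, Lemma 4.2 and $T\le2\tau$ give

$$r\ge\frac\beta{180}\ge\frac{\omega(h)}{35100\sqrt{2\tau}}\ge2\cdot10^{-5}\sqrt{Lh\,\omega(h)}.$$

(ii) Define

$$G'(x)=\big\{\|c(x)\|\,v:\ \tfrac1{180}\le\|v\|\le4,\ \langle v,c(x)\rangle\ge0\big\}.$$

The point $p$ is a Minty solution and the only zero of $G'$. For $x\in\Omega$, Lemmas 4.2 and 4.3 show that $g(x)\in G'(x)$ and $\operatorname{dist}(0,G'(x))=1/180$.

Suppose that $c=c(x)$ and $c'=c(y)$ are nonzero. Let $U$ be a plane rotation taking $c/\|c\|$ to $c'/\|c'\|$. Then $\|c\|\,\|U-I\|\le2\|c-c'\|$. It maps an element $\|c\|v$ of $G'(x)$ to the element $\|c'\|Uv$ of $G'(y)$, after rescaling, and

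$$\big\|\,\|c\|v-\|c'\|Uv\,\big\|\le12\|c-c'\|\le\frac6{\sqrt K}\|x-y\|.$$

The same bound is immediate if $c=0$ or $c'=0$.

Thus $F(x)=\beta G'(x/\alpha)$ has Lipschitz constant at most $30\beta/R\le L$. The explicit correspondence above also shows that every query has an admissible answer. Let the selector return $\tilde g(y)$ whenever this is admissible, and any admissible answer otherwise. By (6), it agrees with $\tilde g$ as long as the queries stay in $\alpha\Omega$. There $r=\beta/180\ge2\cdot10^{-5}\omega(h)$. □

**Remark 4.6.** (i) With $\lambda^0=h/(4\omega(h))$, Algorithm 3.1 uses at most $13N$ calls. By (2), replacing $N$ by $13N$ in Theorem 4.5 changes its bounds only by absolute factors. So the two theorems match whenever $\omega(h)\le LR$. We make no optimality claim outside this range.

(ii) For the mapping in Theorem 4.5(i), put $f(x,y)=\max_{v\in F(x)}\langle v,y-x\rangle$. Then $\partial_2f(x,x)=F(x)$, so $f$ satisfies the Hausdorff condition (C₅) of [8]. Its unique equilibrium $p^*$ satisfies $f(y,p^*)\le0$ for all $y$. The lower bound therefore holds for equilibrium problems accessed through diagonal subgradients. It does not cover methods that evaluate $f$ off the diagonal.

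## 5. Applications to selection rules

We begin with rule (1). Here $\lambda^0=1/(4\overline L)$ causes no halvings, and $\omega(h)\le LR$ means $N\ge(\overline L/L)^2$. Theorems 3.5 and 4.5 give the following result.

**Corollary 5.1.** *Let $\mathrm H$ be infinite-dimensional, and consider all problems satisfying $\mathcal A_1$ that are accessed through rule (1). For fixed $L<\overline L$ and $R$, and all sufficiently small $\varepsilon$, the optimal worst-case number of selections needed to reach $r\le\varepsilon$ is*

$$\Theta\Big(\frac{L\overline LR^2}{\varepsilon^2}\Big)\ \text{ for convex values},\qquad\Theta\Big(\frac{\overline L^2R^2}{\varepsilon^2}\Big)\ \text{ in general}.$$

*The implied constants are absolute. The upper bounds are deterministic, and the lower bounds hold for success probability $1/2$.*

A natural way to avoid $\overline L$ is to take the element of least norm in each value. For constrained problems this changes the exponent of $N$.

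**Corollary 5.2.** *Let $\mathrm H$ be infinite-dimensional, $N\ge2$ and $Lh\le M\le LR$. Consider problems satisfying $\mathcal A_1$, with closed convex values and $\operatorname{dist}(0,F(x))\le M$ on $C$. Suppose that the oracle returns $P_{F(x)}(0)$. The optimal worst-case residual with $O(N)$ calls is of order*

$$M^{1/4}(LR)^{3/4}N^{-3/8}.$$

*The lower bound holds when $C$ is a hyperplane.*

*Proof.* Let $u=P_{F(x)}(0)$, $v=P_{F(y)}(0)$ and $t=\|x-y\|$. The projection inequalities and (C₁) give $\langle u,u-v\rangle\le Lt\|u\|$ and $\langle v,v-u\rangle\le Lt\|v\|$. Adding them gives the known estimate $\|u-v\|^2\le2MLt$; see also [16]. Theorem 3.5 with $\omega(t)=\max\{Lt,\sqrt{2MLt}\}$ proves the upper bound.

For the lower bound, put $\omega_0=\frac12\sqrt{MLh}$. Take $F$ and $\tilde g$ from the proof of Theorem 4.5(i), with constant $L/2$ and modulus $t\mapsto\omega_0t/h$. The values of $F$ have norm at most $A=\omega_0/48$. On $C=\{0\}\times\mathrm H\subset\mathbb R\times\mathrm H$, define

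$$\widehat F(0,x)=\Big\{\Big(\frac M2+\frac2M\langle\tilde g(x),\tilde g(x)-v\rangle,\ v\Big):v\in F(x)\Big\}.$$

This closed convex set contains $(M/2,\tilde g(x))$ and lies in the hyperplane through that vector orthogonal to it. So that vector is its element of least norm, and its norm is at most $M$.

Matching nearest elements of $F(x)$ and $F(y)$ shows that $\widehat F$ has Lipschitz constant at most

$$\frac L2+\frac2M\Big(\frac{3A\omega_0}h+\frac{AL}2\Big)\le\frac L2+\frac L{32}+\frac L{96}\le L.$$

The Minty condition and the residual are unchanged, and the oracle reveals only $\tilde g$. Theorem 4.5(i) now gives $r(\hat x)\ge10^{-5}M^{1/4}(Lh)^{3/4}$ with probability at least $3/4$. As in Remark 4.6, multiplying $N$ by a constant affects only the constant in this bound. □

We finally return to the pseudomonotone setting of [8], to which our lower bounds do not apply. The first step of the next proof is a version of the single-directional property of Aussel, García and Hadjisavvas [3].

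**Proposition 5.3.** *Assume $\mathcal A_1$ and (C₃), and let the oracle return arbitrary elements of the values of $F$. There is an algorithm, independent of $L$, that finds $\hat x\in C$ with $r(\hat x)\le6LR/\sqrt N$ in at most $5N$ calls.*

*Proof.* Let $E$ be the closed linear span of $C-C$. Replacing $F$ by $P_EF$ preserves the assumptions and the residual. We may therefore suppose that the values lie in $E$. Write $\hat u=u/\|u\|$ for $u\ne0$.

We claim that each $F(x)$ lies on a ray from the origin. Otherwise it contains nonzero $u,u'$ with $\hat u\ne\hat u'$. Approximating $\hat u-\hat u'$ by positive multiples of elements of $C-C$, we find $a,a'\in C$ with

$$\langle u,a-a'\rangle>0>\langle u',a-a'\rangle.$$

Put $x_t=x+t(a-x)$ and $y_t=x+t(a'-x)$. For small $t>0$, (C₁) provides $w\in F(y_t)$ near $u$ and $w'\in F(x_t)$ near $u'$. Then $\langle w,x_t-y_t\rangle>0>\langle w',x_t-y_t\rangle$, which contradicts (C₃).

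Consequently, for nonzero $u\in F(x)$ and $v\in F(y)$,

$$\|v\|\,\|\hat u-\hat v\|\le2\operatorname{dist}(v,\mathbb R_+u)\le2L\|x-y\|.\tag{7}$$

Start from $x=P_C(x^0)$. Whenever the oracle answers $0$, return the queried point. Otherwise proceed as follows. Request $u\in F(x)$, and let $y$ minimize $\langle\hat u,\cdot\rangle$ on $C\cap B(x,h)$. The optimality condition gives

$$\hat u+w=\mu(x-y),\qquad w\in N_C(y),\quad\mu\ge0,$$

where $\mu=0$ unless $\|x-y\|=h$. Request $v\in F(y)$.

If $\mu h\le2\|\hat u-\hat v\|$, return $y$. By (7),

$$r(y)\le\|v\|\,\|\hat v+w\|\le3\|v\|\,\|\hat u-\hat v\|\le6Lh.$$

Otherwise put $z=y+(\hat u-\hat v)/\mu$. Then $\|z-y\|\le h/2$ and $x-z=(\hat v+w)/\mu$. By (C₂), $\langle x-z,y-p\rangle\ge0$. Hence

$$\|z-p\|^2\le\|x-p\|^2-\|x-y\|^2+\|z-y\|^2\le\|x-p\|^2-\tfrac34h^2.$$

Continue from $P_C(z)$. This second case occurs at most $4N/3$ times, so there are at most $2(4N/3+1)\le5N$ calls. □

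## References

[1] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.

[2] P. N. Anh, T. V. Thang, and H. T. C. Thach, *Halpern projection methods for solving pseudomonotone multivalued variational inequalities in Hilbert spaces*, Numer. Algorithms **87** (2021), 335–363.

[3] D. Aussel, Y. García, and N. Hadjisavvas, *Single-directional property of multivalued maps and variational systems*, SIAM J. Optim. **20** (2009), 1274–1285.

[4] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge Univ. Press, 1997, 1–58.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. **184** (2020), 71–120.

[6] A. Cutkosky, H. Mehta, and F. Orabona, *Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion*, Proc. ICML, 2023.

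[7] C. D. Dang and G. Lan, *On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators*, Comput. Optim. Appl. **60** (2015), 277–310.

[8] N. M. Khoa and T. V. Thang, *Approximate projection algorithms for solving equilibrium and multivalued variational inequality problems in Hilbert space*, Bull. Korean Math. Soc. **59** (2022), 1019–1044.

[9] G. Kornowski, *The complexity of finding stationary points in nonsmooth nonconvex optimization*, arXiv:2609.17780.

[10] H. Li and Z. Lin, *Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity*, J. Mach. Learn. Res. **24** (2023).

[11] Yu. Nesterov, *Dual extrapolation and its applications to solving variational inequalities and related problems*, Math. Program. **109** (2007), 319–344.

[12] Yu. Nesterov, *Universal gradient methods for convex optimization problems*, Math. Program. **152** (2015), 381–404.

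[13] L. D. Popov, *A modification of the Arrow–Hurwicz method for search of saddle points*, Math. Notes **28** (1980), 845–848.

[14] A. Soleymani, G. Farina, and P. Jaillet, *Resolvent ellipsoid for Minty set inclusions*, arXiv:2611.11691.

[15] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.

[16] E.-V. Vlatakis-Gkaragkounis and P. Xiong, *On the complexity of finding fixed points for set-valued contractions*, arXiv:2609.14101.
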